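# Which Proper Scoring Rules Can Be Cost-Agnostic under Limited Model Capacity?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with a generic probability loss is often post-processed for many different decisions. This is known to fail for linear models. We ask whether a larger class of limited capacity can repair the failure, and find that the answer depends on the loss.

With three or more labels, cross entropy cannot be repaired within any convex model class containing the constant predictors. If its minimizers come within a fixed constant of the best linear decision rule for every cost matrix, then the class can memorize arbitrarily many labels. This remains true when a Lipschitz post-processing map is tuned to the data distribution. It extends to every smooth proper scoring rule whose Bayes risk is not a quadric.

The Brier score behaves in the opposite way. Every class of decision rules has a convex model class, of polynomially larger statistical complexity, on which minimizing the Brier score is nearly optimal for all cost matrices at once. The source of the separation is the asymmetry of the Kullback–Leibler divergence.

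We also show that every class of finite VC dimension containing the linear scores has a universal constant gap to its own best decision rules, whatever the training loss.

## 1 Introduction

Practitioners must choose between training for a particular decision and estimating probabilities that can be reused for any decision. The second approach is justified by the fact that every strictly proper scoring rule recovers the conditional label distribution. That justification assumes unlimited capacity, and it treats all proper scoring rules alike.

Finocchiaro, Shah and Tambe (2025) give a distribution on which a linear model trained with a cost-agnostic loss makes suboptimal decisions under every threshold, although the optimal decision boundary is linear. They pose the broader problem of characterizing when the training loss affects decision quality. A natural reply to their example is to use a somewhat larger model. We determine when this reply works for the two standard losses.

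Suppose we want one convex training problem whose solution is within a small constant $\epsilon$ of the best linear rule in $\mathbb R^d$, for every distribution and every two-action cost matrix. The capacity required is as follows.

| Training loss | Two labels | Three or more labels |
|---|---|---|
| Cost-sensitive, retrained for each cost | $O(d)$ | $O(d)$ |
| Brier score | $O(d)$ | $O(d)$ |
| Cross entropy | $O(d)$ | **infinite** |

Here capacity $O(d)$ means Gaussian complexity $O(\sqrt{d/n})$, with $\epsilon$ and the number of labels fixed. The first row is immediate: minimize expected cost over mixtures of linear rules. The other rows are Theorems 2 and 3. On the Boolean cube, the infinite entry becomes the ability to memorize all $2^d$ points.

Section 2 illustrates the mechanism. Section 4 extends the gap for linear models to all the usual finite architectures. Section 5 contains our main result, the lower bound for cross entropy and all other smooth non-quadric losses. Section 6 proves the positive results.

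## 2 Motivating example

Suppose a model predicts $p$ on one group of inputs and $q$ on another. We will see that a convex class that is consistent for all costs must be nearly closed under Bregman projection of its predictions onto halfspaces. Otherwise some decision-maker could exploit the missing update.

A sequence of such projections can hold $q$ fixed and move $p$ along a level set of the divergence $D(q\|\cdot)$. Another can hold $p$ fixed and move $q$ along a level set of $D(p\|\cdot)$. For the Brier score, $D$ is squared Euclidean distance, so neither move separates the predictions.

**Example 1.** Let $D$ be the Kullback–Leibler divergence, and take
$$q=\tfrac13(1,1,1),\qquad p=\tfrac1{13}(1,6,6),\qquad p'=\tfrac1{13}(2,2,9).$$
Since $1\cdot6\cdot6=2\cdot2\cdot9$, we have $D(q\|p)=D(q\|p')$. So $p$ can be moved to $p'$. But $D(p\|q)\approx0.188$, whereas $D(p'\|q)\approx0.268$. One divergence has grown at no cost to the other.

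Alternating the two moves pulls the predictions apart. This corrects the errors that approximate consistency permits, so the class can retain any number of labels written into it. With two labels there is no room to move one prediction around another.

## 3 Background and Related Work

### 3.1 Decision and surrogate losses

There are $k$ labels. Write $\Delta$ for the probability simplex and $\Delta^\circ$ for its relative interior. A *cost matrix* $\ell\in[0,1]^{m\times k}$ has a row $\ell_r$ for each of $m$ actions. A *link* $\psi$ maps predictions to distributions over actions.

For a class $\mathcal C$ of decision rules, a class $\mathcal H$ of predictors and a loss $L$, define
$$\mathrm{Reg}(\psi\circ h)=\mathbb E\,\ell(\psi(h(X)),Y)-\inf_{c\in\mathcal C}\mathbb E\,\ell(c(X),Y),$$
$$\mathrm{Exc}(h)=\mathbb E\,L(h(X),Y)-\inf_{g\in\mathcal H}\mathbb E\,L(g(X),Y).$$
Expectations are over a distribution $P$. Our lower bounds use only finitely supported $P$ and two actions, $\{0,1\}$.

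For a proper scoring rule $L\ge0$, put
$$s(q)=-L(q,\cdot)\in\mathbb R^k,\qquad G(q)=\langle q,s(q)\rangle,\qquad D(p\|q)=\langle p,s(p)-s(q)\rangle .$$
Thus $-G$ is the Bayes risk and $D$ is the Bregman divergence of $G$. We call $L$ *smooth* if $G$ is $C^\infty$ with positive definite Hessian on $\Delta^\circ$. We call it *quadric* if the graph of $G$ lies in a quadric hypersurface. The Brier and spherical scores are quadric. Cross entropy is not.

### 3.2 Model capacity and $\mathcal H$-consistency

A class $\mathcal H$ is *$L$-convex* if, for all $h_1,h_2\in\mathcal H$ and $t\in[0,1]$, some $h\in\mathcal H$ satisfies
$$L(h(x),y)\le tL(h_1(x),y)+(1-t)L(h_2(x),y)\quad\text{for all }x,y.$$
This holds whenever the loss is convex in the parameters and the parameter set is convex. For cross entropy it covers linear models on any features, norm balls in kernel spaces, and convex hulls of networks.

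We measure the capacity of a vector-valued class by its Gaussian complexity,
$$\mathcal G_n(\mathcal H)=\sup_{x_1,\dots,x_n}\frac1n\,\mathbb E\sup_{h\in\mathcal H}\sum_i\langle\gamma_i,h(x_i)\rangle ,$$
where the $\gamma_i$ are independent standard Gaussian vectors. Decision rules are one-hot encoded.

The following definitions are approximate versions of $\mathcal H$-consistency (Long and Servedio, 2013; Awasthi et al., 2022). They allow $\mathcal H$ to be much larger than the benchmark $\mathcal C$.

**Definition 1.** $(L,\mathcal H)$ is *$\epsilon$-consistent* for $\mathcal C$ if every $\ell$ has a link $\psi$ such that, for every $P$ and every sequence in $\mathcal H$,
$$\mathrm{Exc}(h_n)\to0\quad\Longrightarrow\quad\limsup_n\mathrm{Reg}(\psi\circ h_n)\le\epsilon .$$

**Definition 2.** $(L,\mathcal H)$ is *$\epsilon$-consistent with link search* for $\mathcal C$ if every $\ell$ has constants $\delta>0$ and $\Lambda<\infty$ with the following property. For every $P$ and every $h\in\mathcal H$ with $\mathrm{Exc}(h)\le\delta$, some $\Lambda$-Lipschitz link $\psi$ has $\mathrm{Reg}(\psi\circ h)\le\epsilon$.

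In Definition 2 the link may depend on $P$ and $h$, so it can include recalibration. Some restriction on the link is needed, since an unrestricted link can recover the Bayes rule from any injective $h$.

### 3.3 Revisiting the main question

A predictor that can be post-processed well for many losses is an *omnipredictor* (Gopalan et al., 2022). Such predictors can be built through multicalibration (Hébert-Johnson et al., 2018) or weaker conditions (Gopalan et al., 2023; Hu et al., 2025). Zhao et al. (2021) study calibration for multiclass decisions with boundedly many actions. Hu et al. (2026) and *The Sample Complexity of Multi-Class Omniprediction* (2026) study sample requirements with many labels.

Closest to our positive result, Błasiok et al. (2024) show that squared loss minimization over neural networks yields multicalibration for all but a few network sizes. The exceptional sizes depend on the distribution.

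We keep the setting of $\mathcal H$-consistency, in which the class is fixed in advance, and ask: *for which losses does minimization over a class of limited capacity serve every cost matrix?*

## 4 Finite Architectures Have a Universal Gap

We first compare a class with its own decision rules. Let labels be binary, and let $\ell^\alpha$ charge $\alpha$ for a false positive and $1-\alpha$ for a false negative.

For a class $\mathcal F$ of real scores, let $\mathcal C$ consist of the sets $\{f>\tau\}$ with $f\in\mathcal F$ and $\tau\in[-\infty,\infty]$. A set $Z$ is an *antichain* if, for every ordered pair of distinct $x,x'\in Z$, some $f\in\mathcal F$ has $f(x)>f(x')$.

**Theorem 1.** *Suppose some nonempty finite antichain has at least $5\,\mathrm{VC}(\mathcal C)$ points. Then there is a distribution $P$ with the following property. Every $f\in\mathcal F$ has a cost $\alpha\in\{1/3,2/3\}$ at which every threshold of $f$ has regret greater than $6\cdot10^{-7}$.*

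If $\mathcal F$ contains the linear scores, every finite set is an antichain. The theorem therefore applies to fixed network architectures of any size, under any training procedure that does not see $\alpha$.

The proof, in Appendix A.1, shows that a small gap makes $\mathcal C$ approximately closed under unions and intersections. Von Neumann's (1956) method for computing with noisy gates then approximates every subset of the antichain. Classes exactly closed under these operations give isotonic regression, which is known to be optimal for all costs (Jordan et al., 2022).

## 5 Cross Entropy Is Not Consistent on Any Convex Class of Limited Capacity

Theorem 1 leaves open whether a large class can compete with a small benchmark. Our main result answers this question.

A *decision list over $\mathcal C$* is a Boolean function obtained from a constant by finitely many overwrites. Each overwrite assigns a constant value on $\{c=1\}$ for some $c\in\mathcal C$.

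**Theorem 2.** *Let $k\ge3$, and let $L$ be cross entropy or any other smooth, non-quadric proper scoring rule. There are $\epsilon_0>0$ and disjoint closed balls $B_0,B_1\subset\Delta^\circ$, depending only on $L$, with the following property. Let $\mathcal H$ be an $L$-convex class of maps $\mathcal X\to\Delta^\circ$ that contains the constant predictors.*

*(a) Suppose $\mathcal C$ contains both constant rules and $(L,\mathcal H)$ is $\epsilon_0$-consistent for $\mathcal C$. Then for every decision list $f$ over $\mathcal C$ and every finite $Z\subset\mathcal X$, some $h\in\mathcal H$ has $h(x)\in B_{f(x)}$ for all $x\in Z$.*

*(b) Suppose $\mathcal X=\mathbb R^3$ and $(L,\mathcal H)$ is $\epsilon_0$-consistent with link search for affine halfspaces. Then there are sets of every finite size on which $\mathcal H$ represents every Boolean function in this way.*

On a finite subset of the line, every Boolean function is a decision list of thresholds. So part (a) forces $\mathcal G_n(\mathcal H)=\Omega(1)$ even with one real feature. On $\{\pm1\}^d$, halfspaces isolate single points, so $\mathcal H$ must represent all $2^{2^d}$ Boolean functions. In part (b), $\epsilon_0$ does not depend on $\delta$ or $\Lambda$.

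We state four lemmas and then combine them. Their proofs are in Appendix A.

### 5.1 Consistency forces closure under projections

Fix a finite set $Z$. For $z:Z\to\Delta^\circ$, write $s(z)\in\mathbb R^{Z\times[k]}$ for its array of scores. Given $K\subset\mathbb R^{Z\times[k]}$, we say that $z$ is *$\xi$-realized* if $s(z)-\xi\mathbf 1\in K$.

We use a stability property of smooth losses. For every compact $Q\subset\Delta^\circ$ there is $A$ such that, for all small $\xi$,
$$q\in Q,\quad s(q')\ge s(q)-\xi\mathbf 1\quad\Longrightarrow\quad |q'-q|\le A\xi. \tag{1}$$
Indeed, propriety gives $\langle q,s(q')-s(q)\rangle\le0$, so $\|s(q')-s(q)\|_\infty\le\xi/\min_yq_y$. Modulo constant vectors, $s=\nabla G$ is a diffeomorphism onto an open set, and (1) follows.

**Definition 3.** A closed, convex, downward-closed set $K$ is *$\epsilon$-responsive* to $\mathcal C$ if it has two properties.

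**(R1)** If $z:Z\to Q$ is $\xi$-realized, where $\xi$ is small in terms of $L$ and the compact set $Q$, then some $h:Z\to\Delta^\circ$ has $s(h)\in K$ and $s(h)\ge s(z)-\xi\mathbf 1$.

**(R2)** Let $s(h)\in K$, $c\in\mathcal C$ and $a\in[-1,1]^k$. Let $\mathcal N$ be the set of distributions $P$ on $Z\times[k]$ for which $s(h)$ maximizes $\langle P,\cdot\rangle$ over $K$. Then some $\pi\in[0,1]^Z$ satisfies
$$\mathbb E_P[(c(X)-\pi_X)a_Y]\le\epsilon\quad\text{for all }P\in\mathcal N, \tag{2}$$
$$(1-\pi_x)\langle a,h(x)\rangle\le\epsilon,\qquad-\pi_x\langle a,h(x)\rangle\le\epsilon\quad\text{for all }x\in Z. \tag{3}$$

Here $\pi_x$ plays the role of the probability that the link chooses action 1.

**Lemma 1.** *Assume the hypotheses of Theorem 2(a) or 2(b), with $\epsilon$ in place of $\epsilon_0$. In case (b), take $Z\subset\mathbb R$ and use threshold rules. There is an $\epsilon$-responsive set $K$ in which constant maps are $0$-realized. Any finitely many $0$-realized maps can be approximated arbitrarily well by members of $\mathcal H$, on $Z$ in case (a) and on a common copy of $Z$ in $\mathbb R^3$ in case (b).*

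Next we define projections. For $z\in\Delta^\circ$ and a nonconstant $a\in\mathbb R^k$, let $z(\lambda)$ be the prediction whose score vector equals $s(z)+\lambda a$ up to a constant vector. Where it exists, $\langle a,z(\lambda)\rangle$ has positive derivative.

The *projection* $\Pi$ onto $\{\langle a,\cdot\rangle\ge b\}$ fixes this halfspace and moves any other point along $z(\lambda)$ to its boundary. It is continuous on the open set where it is defined. A *program* is a finite composition of projections.

**Lemma 2.** *Let $\Pi$ project onto $\{\langle a,\cdot\rangle\ge b_1\}$, and let $b_0<b_1$. Let $Q_0,Q_1\subset\Delta^\circ$ be compact, with $\langle a,\cdot\rangle\le b_0$ on $Q_0$, $\langle a,\cdot\rangle\ge b_0$ on $Q_1$, and $\Pi$ defined on $Q_1$. For every $\xi>0$ there is $\zeta>0$, independent of $Z$, $\mathcal C$ and $K$, such that the following holds.*

*Suppose $K$ is $\zeta$-responsive, $c\in\mathcal C$, and $z$ is $\zeta$-realized with $z(x)\in Q_{c(x)}$ for all $x$. Then applying $\Pi$ to $z(x)$ wherever $c(x)=1$ gives a $\xi$-realized map.*

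Taking $c\equiv1$ and $Q_0=\emptyset$ lets us apply any fixed program at all inputs.

### 5.2 Asymmetry corrects errors

**Lemma 3.** *If $L$ is smooth and non-quadric, there are $q_0\in\Delta^\circ$ and tangent vectors $e_1,e_2,e_3$, of unit length for the inner product $\nabla^2G(q_0)$, such that*
$$e_1+e_2+e_3=0,\qquad \tau:=-\sum_iT(e_i)>0,\qquad\text{where }T(v)=\nabla^3G(q_0)[v,v,v].$$

From now on, distances in $\Delta^\circ$ use this inner product. Fix a unit tangent vector $e$ and a small $r>0$, and set
$$p=q_0+\tfrac r2e,\qquad q=q_0-\tfrac r2e .$$

**Lemma 4.** *For sufficiently small $r$, the following hold.*

*(a) For $0<\sigma\le r$ and $\xi>0$, some program fixes $p$ and $q$, maps the closed ball $B(p+2\sigma e,\sigma)$ into $B(p,\xi)$, and maps $B(q-2\sigma e,\sigma)$ into $B(q,\xi)$.*

*(b) There is $\rho\in(0,r/4]$ such that, for every $\xi>0$, some program maps $B(p,\rho)$ into $B(p,\xi)$ and $B(q,\rho)$ into $B(q,\xi)$.*

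**Proof of Theorem 2.** Encode a Boolean function $f$ by the map $z_f$ that equals $p$ where $f=1$ and $q$ where $f=0$. We find $\zeta>0$ such that overwrites preserve the property that $z_f$ is $\zeta$-realized.

*Writing.* By symmetry it suffices to write the value 1 on $\{c=1\}$. Choose orthogonal coordinates $(u_1,u_2,\dots)$, in units of $r$, with $q=(0,0)$ and $p=(1,0)$. We suppress the remaining coordinates. On bounded sets in these units, projections agree with Euclidean projections up to $O(r)$, because the Hessian of $G$ changes by $O(r)$. Perform four steps.

1. Where $c=1$, project onto $\{u_2\ge1\}$. Lemma 2 applies with $b_0=0$.
2. Where $c=1$, project onto $\{u_1+2u_2\ge17\}$. Lemma 2 applies with $b_0=3/2$.
3. Everywhere, project onto $\{u_2\le0\}$.
4. Everywhere, apply the program of Lemma 4(a) with $\sigma=r$ and $\xi=\rho/2$.

Inputs with $c=0$ never move. For the others, up to $O(r)$, the first three steps give
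$$(0,0)\to(0,1)\to(3,7)\to(3,0),\qquad(1,0)\to(1,1)\to(3.8,6.6)\to(3.8,0).$$
Both endpoints lie in $B(p+2re,r)$, so step 4 brings them within $\rho/2$ of $p$.

Let $f'$ be the overwritten function. Applying Lemma 2 to each projection, and then (R1) and (1), gives $\zeta>0$ with the following property. If $\epsilon_0\le\zeta$ and $z_f$ is $\zeta$-realized, then some $0$-realized $h$ is pointwise within $\rho$ of $z_{f'}$.

*Restoring.* By Lemma 4(b), choose a program $F$ such that $\|s(F\circ h)-s(z_{f'})\|_\infty\le\zeta/2$ for every such $h$. By Lemma 2, we can decrease $\epsilon_0$ so that $F\circ h$ is $\zeta/2$-realized. Then $z_{f'}$ is $\zeta$-realized.

The choices were made in the order $r,\rho,\zeta,F,\epsilon_0$, and they depend only on $L$. Constants are $0$-realized. By induction, every decision list $f$, however long, has a $0$-realized map within $\rho$ of $z_f$. Lemma 1 completes the proof, with $B_1=B(p,r/3)$ and $B_0=B(q,r/3)$. ∎

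## 6 The Brier Score Is Consistent on Small Convex Classes

For the Brier score, $L(q,y)=|q-\mathbf e_y|^2$, the updates needed to satisfy decision-makers can be made contractions. Closing a class under them therefore adds little capacity. Norms in this section are Euclidean.

**Theorem 3.** *Let $\mathcal C$ be any class of rules with $m$ actions. Let $\epsilon\in(0,1)$ and $\eta=\epsilon/(k(\log m+4))$. There is a convex class $\mathcal H$ of maps $\mathcal X\to\Delta$, containing the constants, with*
$$\mathcal G_n(\mathcal H)\le\frac{\sqrt k}{\eta}\,\mathcal G_n(\mathcal C)+O\!\left(\frac1{\eta^2}\sqrt{\frac{mk\log(1/\eta)}n}\right).$$
*Every cost matrix has a Lipschitz link $\psi$ such that, under the Brier score, for every $P$ and every $h\in\mathcal H$,*
$$\mathrm{Reg}(\psi\circ h)\le\epsilon+\frac{\mathrm{Exc}(h)}{2\eta}.$$
*For $k=2$, cross entropy has the same guarantees on a convex class of bounded logits, up to constant factors and powers of $\log(1/\eta)$.*

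In particular, for two actions and $\mathrm{VC}(\mathcal C)=d$, empirical Brier minimization over $\mathcal H$ on $d\cdot\mathrm{poly}(k,1/\epsilon)$ examples has, with probability $0.99$, regret at most $2\epsilon$ for all cost matrices.

The improvement step below is of the kind used in multicalibration. That a one-sided condition suffices for omniprediction was observed by Hu et al. (2025). The new step is to make the update contractive, so that one small class is closed under it.

**Proof.** Round the entries of $\ell$ down to multiples of $\eta$. This changes regret by at most $\eta$ and leaves $N\le(1+1/\eta)^{mk}$ matrices. For each, put $\beta=k\eta$ and
$$\psi_r(u)\propto e^{-\langle\ell_r,u\rangle/\beta},\qquad\bar\ell(u)=\sum_r\psi_r(u)\ell_r .$$
Then $\langle\bar\ell(u),u\rangle\le\min_r\langle\ell_r,u\rangle+\beta\log m$. The Jacobian of $\bar\ell$ is $-\mathrm{Cov}_{r\sim\psi(u)}(\ell_r)/\beta$, whose eigenvalues lie in $[-1/\eta,0]$. Hence $u\mapsto u+\eta\bar\ell(u)$ is nonexpansive.

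With $\mathrm{proj}_\Delta$ denoting Euclidean projection, define
$$(U_{\ell,c}h)(x)=\mathrm{proj}_\Delta\Big[(1-\eta^2)\big(h(x)+\eta\bar\ell(h(x))\big)-\eta\,\ell_{c(x)}\Big].$$
Let $\mathcal H$ be the smallest convex class that contains the constants and is closed under all these maps.

*Regret.* Fix $x$, and write $u=h(x)$ and $v=\bar\ell(u)-\ell_{c(x)}$. The point being projected is $u+\eta v+w$, with $|v|\le\sqrt k$ and $|w|\le2\eta^2$. Since $\langle v,u\rangle\le k\eta\log m$, expanding the square gives
$$|(U_{\ell,c}h)(x)-\mathbf e_y|^2\le|u-\mathbf e_y|^2-2\eta v_y+\eta^2(2k\log m+4k+6).$$
The expectation of $v_Y$ is the cost of $\psi\circ h$ minus the cost of $c$. Because $U_{\ell,c}h\in\mathcal H$, this difference is at most
$$\frac{\mathrm{Exc}(h)}{2\eta}+\eta(k\log m+2k+3).$$
Adding the rounding error proves the regret bound.

*Capacity.* Fix $n$ inputs, and write $W(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\sum_i\langle\gamma_i,f(x_i)\rangle$. By the Sudakov–Fernique inequality, a fixed nonexpansive map cannot increase $W$. So the class $\mathcal H_\ell=\{U_{\ell,c}h:c\in\mathcal C,\ h\in\mathcal H\}$ satisfies
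$$W(\mathcal H_\ell)\le(1-\eta^2)W(\mathcal H)+\eta\sqrt k\,W(\mathcal C).$$
By minimality, $\mathcal H$ is the convex hull of the constants and the $N$ classes $\mathcal H_\ell$. Each corresponding supremum is a $\sqrt n$-Lipschitz function of $\gamma$. Gaussian concentration gives
$$W(\mathcal H)\le\sqrt{kn}+(1-\eta^2)W(\mathcal H)+\eta\sqrt k\,W(\mathcal C)+\sqrt{2n\log(N+1)} .$$
Since $W(\mathcal H)$ is finite, rearranging proves the capacity bound.

*Binary cross entropy.* Use labels $\{0,1\}$ and logits $u\in[-R,R]$, where $R=\log(1/\eta)$. Let $q(u)$ be the corresponding prediction. Put $d_r=\ell(r,1)-\ell(r,0)$ and $\bar d(u)=\sum_r\psi_r(q(u))d_r$. Replace the update by
$$u\mapsto\mathrm{clip}_{[-R,R]}\big[(1-\eta^2)(u+\eta\bar d(u))-\eta d_{c(x)}\big].$$
As before, $u+\eta\bar d(u)$ is nonexpansive.

The logistic loss has derivative $q_1(u)-y$ and second derivative at most $1/4$. With $v=\bar\ell(q(u))-\ell_{c(x)}$,
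$$(q_1(u)-y)(\bar d(u)-d_{c(x)})=\langle v,q(u)\rangle-v_y .$$
Before clipping, $u$ moves by at most $3\eta$, so clipping costs at most $3\eta e^{-R}=3\eta^2$. The loss therefore changes by at most $-\eta v_y+O(\eta^2(R+\log m))$.

The capacity argument is unchanged, except that the suprema are $R\sqrt n$-Lipschitz. Decreasing $\eta$ by a logarithmic factor finishes the proof. ∎

## 7 Conclusion and Discussion

Under limited capacity, proper scoring rules are not interchangeable as a basis for decisions. Over convex classes, the Brier score can serve all cost matrices at a polynomial price in capacity. Multiclass cross entropy cannot do so at any finite price.

These are worst-case statements. We have not computed $\epsilon_0$, and our proof gives a small value. Theorem 3 controls statistical complexity and makes no claim about running time.

**Future work.** The remaining quadric losses, including the spherical score, are not classified here. It is also open whether a specially designed nonconvex class can repair multiclass cross entropy against a smaller benchmark. Theorem 1 rules this out only when the class is compared with its own rules.

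## A Deferred Proofs

### A.1 Proof of Theorem 1

Let $Z$ be the antichain, $N=|Z|$, $\epsilon=6\cdot10^{-7}$ and $\theta=10^{-3}$. Suppose the conclusion fails. Then every $P$ admits nested sets $S_1,S_2\in\mathcal C$ with regret at most $\epsilon$ at $\alpha=1/3$ and $\alpha=2/3$ respectively.

*Noisy gates.* Fix $A,B\in\mathcal C$ and a distribution $\nu$ on $Z$. Give the points of $A\setminus B$ weight $\theta\nu$, and all other points weight $\nu$. Let the positive label have probability 1 on $A$, $2/3$ on $B\setminus A$, and 0 elsewhere. The total weight is at most 1, so the unnormalized regrets are at most $\epsilon$.

Comparing $S_2$ with $A$, and $S_1$ with $B$, gives
$$\nu(A\setminus S_2)+\nu(S_2\setminus(A\cup B))\le3\epsilon/\theta,$$
$$\nu(B\setminus S_1)+\nu(S_1\setminus(A\cup B))\le3\epsilon+2\theta .$$
By nesting, $S_1\cup S_2\in\mathcal C$. It differs from $A\cup B$ on $\nu$-mass at most $0.004$.

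By the minimax theorem, there is a random member of $\mathcal C$ that disagrees with $A\cup B$ at each point of $Z$ with probability at most $0.004$. Exchanging the labels and taking complements gives the same for $A\cap B$.

*Error correction.* Call $U\subset Z$ *approximable* if some random member of $\mathcal C$ disagrees with it at each point with probability at most $0.04$. One noisy gate produces the union or intersection of two approximable sets with error at most $0.084$.

The majority of three independent copies uses four more gates and has error at most $3(0.084)^2+0.016<0.04$. So approximable sets are closed under unions and intersections. Since $Z$ is an antichain, singletons are intersections of members of $\mathcal C$. Hence every subset is approximable.

Every subset is thus within Hamming distance $0.04N$ of a member of $\mathcal C|_Z$. Writing $H_2$ for binary entropy, Sauer's lemma gives
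$$2^N\le2^{H_2(0.2)N}\,2^{H_2(0.04)N}<2^{0.97N},$$
a contradiction. ∎

### A.2 Proof of Lemma 1

For $a\in[-1,1]^k$, use the cost matrix $\ell(0,y)=(1+a_y)/2$, $\ell(1,y)=(1-a_y)/2$. Choosing action 1 with probability $\pi$ then costs $(c-\pi)a_y$ more than choosing action $c$.

**Case (a).** Let $K$ be the closure of
$$\{w:w\le s(g|_Z)\text{ for some }g\in\mathcal H\}.$$
It is convex by $L$-convexity. Property (R1) follows from (1) and compactness. If $s(h)\in K$, then (1) also gives $g_n\in\mathcal H$ with $g_n\to h$ on $Z$.

Pass to a subsequence on which the link's probability of action 1 at $g_n(x)$ converges to some $\pi_x$, for each $x$. For every $P\in\mathcal N$ we have $\mathrm{Exc}(g_n)\to0$, which gives (2).

By propriety, $\mathcal N$ contains the distribution concentrated on the input $x$ with label law $h(x)$. Comparing with the two constant rules gives (3).

**Case (b).** The idea is to add two copies of the data that prevent the link from being retuned.

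Let copy $j$ of $Z$ consist of the points $x^j=(x,1/j,1/j^2)$. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Say that $I\in\mathcal U$ *witnesses* an array $w$ if, for every finite $J\subset I$, some $g\in\mathcal H$ has
$$s(g(x^j))\ge w(x,\cdot)\quad\text{for all }x\in Z,\ j\in J .$$
Let $K$ be the closure of the set of witnessed arrays. It is convex, because $\mathcal H$ is $L$-convex and $\mathcal U$ is closed under intersections. If $w\in K$, then $w-\xi\mathbf 1$ is witnessed for every $\xi>0$. The approximation claim follows from (1), using a copy that lies in all of the finitely many witnesses.

*Property (R1).* Suppose $I$ witnesses $s(z)-\xi'\mathbf 1$, with $\xi'$ slightly larger than $\xi$. By (1), as $J$ exhausts $I$, the corresponding predictors have a pointwise cluster point $g^*$. Put $h(x)=\lim_{\mathcal U}g^*(x^j)$. Then $s(h)\in K$ and $s(h)\ge s(z)-\xi'\mathbf 1$. Let $\xi'\downarrow\xi$ and use compactness again.

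*Property (R2).* By the minimax theorem, it suffices to find $\pi$ for each convex combination of the inequalities (2) and (3). Since $\mathcal N$ is convex, such a combination involves a single $P\in\mathcal N$.

The set $\mathcal N$ contains the distribution with uniform inputs and label laws $h(x)$. By continuity, we may therefore assume that $P$ has full support.

Fix $\xi\in(0,\delta/2]$, a witness $I$ for $s(h)-\xi\mathbf 1$, and $j_1<j_2$ in $I$. Write $c(x)=\mathbb 1[x>\theta]$ with $\theta\notin Z$, and choose $t\in(1/j_2,1/j_1)$. For large $\Gamma$, the halfspace
$$\tilde c(x_1,x_2,x_3)=\mathbb 1[x_1-\theta+\Gamma(x_3-tx_2)>0]$$
equals 1 on copy $j_1$ and 0 on copy $j_2$. It equals $c$ on all copies in some tail $I'$ of $I$ beyond $j_2$.

Some finite $J\subset I'$ satisfies
$$\sup_{g\in\mathcal H}\sum_{x,y}P(x,y)\min_{j\in J}s(g(x^j))_y\le\langle P,s(h)\rangle+\xi. \tag{4}$$
To see this, suppose otherwise and let $J$ exhaust $I'$. The violating arrays of minima are bounded, because scores are nonpositive and $P$ has full support. A cluster point lies in $K$ and contradicts $P\in\mathcal N$.

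Each minimum in (4) is a minimum over ways of splitting the mass $P(x,y)$ among the copies in $J$. By $L$-convexity and the minimax theorem, one splitting $\tilde P$ gives every $g\in\mathcal H$ expected score at most $\langle P,s(h)\rangle+\xi$.

Now mix $\tilde P$ with point masses at the inputs $x^{j_1}$ and $x^{j_2}$, each with label law $h(x)$. Use the weights of the given convex combination. Choose $g\in\mathcal H$ whose scores dominate $s(h)-\xi\mathbf 1$ on the copies in $J\cup\{j_1,j_2\}$.

Under the mixture, $\mathrm{Exc}(g)\le2\xi\le\delta$. So some $\Lambda$-Lipschitz link $\psi$ costs at most $\epsilon$ more than $\tilde c$. By (1), $g(x^j)=h(x)+O(\xi)$ on all these copies. Hence $\pi_x=\psi_1(h(x))$ satisfies the required combination up to $O(\Lambda\xi)$. Let $\xi\to0$ and take a cluster point. ∎

### A.3 Proof of Lemma 2

We move the boundary of the halfspace slowly, so that predictions are pushed along just behind it.

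Rescale so that $|a_y-b|\le1$ for all $b\in[b_0,b_1]$. Write $z_x(\lambda)$ for the projection curve starting at $z(x)$, and put $m_x(\lambda)=\langle a,z_x(\lambda)\rangle$. Let $\lambda_x^*\ge0$ be the parameter of the desired endpoint, with $\lambda_x^*=0$ if $z(x)$ should not move.

For small $\theta>0$, the curves on $[-2\theta,\lambda_x^*+2\theta]$ lie in a fixed compact set, on which $m_x'\ge\mu>0$. Choose $A$ so that (1) bounds changes in $\langle a,\cdot\rangle$ by $A\xi$ on this set.

Propriety gives $\frac{d}{d\lambda}s(z_x(\lambda))=a-m_x(\lambda)\mathbf 1$. Since $m_x$ is increasing,
$$s(z_x(\lambda+d))\le s(z_x(\lambda))+d\,(a-m_x(\lambda)\mathbf 1). \tag{5}$$

Set $b(t)=b_0+\mu t/2$, and define $t_1$ by $b(t_1)=b_1$. Set $E(t)=\zeta e^{(A+5)t}$. Call $(t,\lambda)\in[0,t_1]\times\mathbb R^Z$ *valid* if:

1. the map $x\mapsto z_x(\lambda_x)$ is $E(t)$-realized;
2. where $c=1$, we have $m_x(\lambda_x)\ge b(t)-(A+3)E(t)$;
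3. where $c=1$, we have $0\le\lambda_x\le\lambda_x^*+\theta(1+t/t_1)$;
4. where $c=0$, we have $-\theta(1+t/t_1)\le\lambda_x\le0$.

The valid pairs form a compact set containing $(0,0)$. Take one with maximal $t$, and suppose that $t<t_1$. Abbreviate $b=b(t)$, $E=E(t)$ and $m_x=m_x(\lambda_x)$.

For small $\zeta$, property (R1) gives $h$ with $s(h)\in K$,
$$s(h(x))\ge s(z_x(\lambda_x))-E\mathbf 1,\qquad|\langle a,h(x)\rangle-m_x|\le AE .$$
Apply (R2) to $a-b\mathbf 1$, and put $\kappa_x=c(x)-\pi_x$.

By (2), the array $\kappa_x(a_y-b)-2\zeta$ has strictly negative inner product with every nonzero normal to $K$ at $s(h)$. Here we use that normals are nonnegative, because $K$ is downward closed. So this array is interior to the tangent cone. Adding any sufficiently small multiple $d>0$ of it to $s(h)$ stays in $K$.

We check that $(t+d,\lambda+d\kappa)$ is valid for small $d$.

- *Condition 1.* By (5), the realization error grows by at most $d\max_x[\kappa_x(b-m_x)+2\zeta]$. The term $\kappa_x(b-m_x)$ is at most $(A+3)E$ where $c=1$, and is nonpositive where $c=0$. So the growth is at most $d(A+5)E\le E(t+d)-E(t)$.
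- *Condition 2.* Only the equality case matters. There $\langle a,h(x)\rangle-b\le-3E$, so (3) gives $\kappa_x\ge2/3$. Thus $m_x$ grows faster than $b$.
- *Conditions 3 and 4.* The sign of $\kappa_x$ preserves the bounds at 0. At either outer bound, $m_x-b$ has magnitude at least $\mu\theta$, and its sign is the direction of motion. So (3) gives $|\kappa_x|\le\zeta/(\mu\theta-AE)$, which is at most $\theta/t_1$ for small $\zeta$.

This contradicts maximality, so $t=t_1$. Conditions 2–4 now give
$$|\lambda_x-\lambda_x^*|\le2\theta+(A+3)E(t_1)/\mu .$$
The desired map is therefore $O(\theta+E(t_1))$-realized. Choose $\theta$ and then $\zeta$ sufficiently small. Neither choice involves $Z$, $\mathcal C$ or $K$. ∎

### A.4 Proof of Lemma 3

For cross entropy, take $q_0$ uniform, so that $T(v)=-k^2\sum_yv_y^3$. Take $e_1,e_2,e_3$ to be the normalized cyclic shifts of $(2,-1,-1)$, padded with zeros.

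In general, suppose that $\sum_iT(e_i)=0$ at every point, for every triple of unit vectors summing to zero. On the unit circle of any tangent plane, $T$ is the sum of a first and a third harmonic. Summing over such a triple gives three times the third harmonic, which must therefore vanish. So $T(v)/|v|^2$ is linear on every plane, and hence linear.

The trace-free part of $\nabla^3G$ with respect to $\nabla^2G$ thus vanishes identically. Up to a nonzero factor, this part is the Blaschke cubic form of the graph of $G$. The Maschke–Pick–Berwald theorem states that a connected nondegenerate hypersurface of dimension at least two with vanishing cubic form lies in a quadric (Nomizu and Sasaki, 1994). This contradicts the hypothesis.

So some triple has nonzero sum. Negating it if necessary gives $\tau>0$. ∎

### A.5 Proof of Lemma 4

All points below lie within $20r$ of $q_0$. Constants in $O(\cdot)$ depend only on $L$ and $q_0$, unless marked otherwise.

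**Part (a).** Extend $e$ to an orthonormal basis. The segment $[q-\sigma e,\ p+\sigma e]$ is the intersection of $2(k-1)$ coordinate halfspaces. Project onto each of them in turn. This fixes $p$ and $q$.

Projecting from distance $O(\sigma)$ differs from orthogonal projection by $O(r\sigma)$. So for small $r$, this round maps $B(p+2\sigma e,\sigma)$ into $B(p+\sigma e,\sigma/2)$, and likewise at the other end. Repeat with $\sigma/2,\sigma/4,\dots$.

**Part (b).** Consider a pair $(z,w)$, initially $(p,q)$, and put $v=z-w$. Throughout, $|v|$ stays in $[r/2,2r]$.

*Swings.* A *swing of $z$* fixes $w$ and turns $v$ to any chosen direction, keeping $D(w\|z)$ constant. We show that programs approximate swings arbitrarily well.

The sphere of directions is connected because $k\ge3$, and $D(w\|\cdot)$ has positive radial derivative. So the swing is approximated by a smooth path $z_t$ along which $D(w\|z_t)$ has strictly negative derivative. Equivalently,
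$$\nabla^2G(z_t)[\dot z_t,\ w-z_t]>0 .$$
Consecutive points $z',z''$ of a fine subdivision therefore satisfy $\langle a,w-z''\rangle>0$, where $a=s(z'')-s(z')$. The projection onto $\{\langle a,\cdot\rangle\ge\langle a,z''\rangle\}$ sends $z'$ to $z''$ and fixes $w$, as required.

A *swing of $w$* is defined symmetrically and keeps $D(z\|w)$ constant. By continuity, programs approximate every finite sequence of swings.

*Strides.* Let $J=D(z\|w)+D(w\|z)$. Taylor expansion gives $J=|v|^2+O(r^3)$ and
$$J=2D(w\|z)-\tfrac16T(v)+O(r^4)=2D(z\|w)+\tfrac16T(v)+O(r^4). \tag{6}$$
In particular, a swing changes $|v|$ by $O(r^2)$.

Start with $v$ in direction $e$. For unit vectors $f,f'$, the *stride* $(f,f')$ consists of four swings:

1. swing $z$ until $v$ has direction $f$;
2. swing $w$ until $v$ has direction $e$;
3. swing $w$ until $v$ has direction $f'$;
4. swing $z$ until $v$ has direction $e$.

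Adding the displacements and applying (6), the stride changes the midpoint and $J$ by
$$|v|(f-f')+O(r^2)\qquad\text{and}\qquad-\tfrac13|v|^3\big(T(f)-T(f')\big)+O(r^4), \tag{7}$$
respectively.

*Amplification.* Perform the three strides $(e_i,-e_i)$. Since $\sum_ie_i=0$, the midpoint moves by $O(r^2)$. Meanwhile $J$ increases by $\frac23\tau|v|^3+O(r^4)$.

Repeat this loop $M$ times, taking $r$ small in terms of $M$. The midpoint is now $O_M(r^2)$ from $q_0$. Perform one more stride, with $|v|(f-f')$ chosen to cancel this offset. By (7), the remaining offset is $O(r^2)$, and this stride changes $J$ by $O(r^3)$. Both constants are independent of $M$.

The final vector $v$ has direction $e$, and
$$|v|^2=r^2+\tfrac23M\tau r^3+O(r^3)+O_M(r^4).$$
With $\sigma=M\tau r^2/12$, the final pair is therefore
$$(p+2\sigma e,\ q-2\sigma e)+O(r^2)+O_M(r^3).$$
Choose $M$ large and then $r$ small, so that this error is below $\sigma/2$ and $\sigma\le r$.

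Some program thus sends $p$ and $q$ into the interiors of the two balls in part (a). By continuity, it does the same for $B(p,\rho)$ and $B(q,\rho)$, for some $\rho\in(0,r/4]$. Following it with the program from part (a) proves the claim. ∎
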